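# Worst-Case Epidemics among Agents with Constant Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that drift with distinct constant velocities eventually separate, and a virus spreading among them dies out. Paré, Beck and Nedić deduce exponential stability from this, after an unspecified waiting time. We determine how far their conclusion can be improved for $n$ agents on a line or in the plane, with arbitrary initial positions, contact radius $r$, and pairwise relative speeds at least $u$. For fixed $r$, $u$ and positive infection and healing rates $\beta,\delta$, the worst-case duration of the mean field SIS epidemic is of order $n$. In the plane, for fixed $r$ and $b=\beta r/u\le1$, the best constant in $\|p(t)\|\le Me^{-\delta t}\|p(0)\|$ satisfies $\log M\asymp b\sqrt n+nb^2$. For the exact $2^n$-state chain in the plane, with fixed parameters and large $n$, the worst-case mean extinction time lies between the orders $n/(\log n)^{3/2}$ and $n/(\log n)^{1/12}$. The lower bounds come from explicit examples, and the planar upper bounds from an incidence estimate for the trajectories.

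## I. Introduction

The classical guarantees for susceptible-infected-susceptible (SIS) epidemics on networks are spectral. Van Mieghem *et al.* [2] study the exact $2^n$-state Markov chain and its $n$-intertwined mean field approximation. Ganesh *et al.* [3] show that, on a static undirected graph, the chain dies out in time $O(\log n)$ if the largest eigenvalue is below the epidemic threshold by a fixed margin.

Paré, Beck and Nedić [1] extend the spectral condition to time-varying graphs. One of their examples consists of agents with constant, unequal drifts, who interact when they are close. Such agents eventually separate, so [1, Corollary 1] gives exponential convergence to the disease free equilibrium (DFE) from some time onward. That time depends on the initial positions and can be arbitrarily large. The corollary says nothing about the size or length of the outbreak before then.

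Other work on changing contacts addresses different questions. Speidel *et al.* [4] compare the thresholds of temporal and aggregated networks. Persoons *et al.* [5] bound the time that the mean field model needs to settle between changes of the graph. Kesten and Sidoravicius [6] and Figueiredo *et al.* [7] treat infections carried by random walkers, and Rodríguez *et al.* [8] examine how particle speed affects contagion. Collisions and collinearities of uniformly moving points are discussed by Lund *et al.* [9]. We know of no earlier bound for the constant drift epidemic that is uniform over the initial positions.

In this paper we find the best such bounds, up to constants, for the mean field model on the line and in the plane. We assume that relative speeds are at least $u$. Some such assumption is needed, since otherwise a group can stay together for arbitrarily long. No upper bound is placed on the speeds. The contributions are as follows.

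1. For any fixed positive parameters, a bounded number of infected agents can start an outbreak lasting for a time of order $n$. No outbreak lasts longer in order of magnitude, although there can be $\binom n2$ encounters.
2. In the plane, for fixed $r$ and $b=\beta r/u\le1$, the logarithm of the optimal stability constant is of order $b\sqrt n+nb^2$. On the line, for small $b$ and $n\to\infty$, it is $ne^{-\Theta(1/b)}$.
3. In the plane, for fixed parameters, the worst-case mean extinction time of the exact chain is $n/(\log n)^{\Theta(1)}$. The mean field model therefore overestimates the worst case by an unbounded, but only polylogarithmic, factor. We do not determine the power of the logarithm.

The main tool, Lemma 3, uses the fact that the lines meeting three skew lines lie on a quadric. Combining this fact with the counting argument of Kővári, Sós and Turán [13] is an established method. See Chazelle *et al.* [10] for lines, Schlag [11] for tubes, and Guth and Katz [12] for much stronger bounds on exact intersections. We prove the version needed here, which allows near misses over an unbounded time span. Cutting time into intervals on which a perturbation is small, as in Lemma 2, is also a standard device.

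Section II gives the model, Section III the upper bounds, and Section IV the examples. Section V lists open cases.

### A. Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Inequalities between vectors or matrices are entrywise. For $x,y\in\mathbb R^2$, $x\wedge y=x_1y_2-x_2y_1$. The transition matrix of $\dot x=F(t)x$ is $\Phi_F(t,s)$. Integrals without limits are over $\mathbb R$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## II. The Virus Model

Agent $i$ has position $z_i(t)=z_i+tv_i\in\mathbb R^d$, where $d\in\{1,2\}$ and $\|v_i-v_j\|\ge u$ for $i\ne j$. We call such a family of trajectories a *configuration*. As in [1], $a_{ii}=0$, and for $i\neq j$
$$a_{ij}(t)=\begin{cases}e^{-\|z_i(t)-z_j(t)\|^2},&\|z_i(t)-z_j(t)\|<r,\\0,&\text{otherwise.}\end{cases}$$

From now on, length is measured in units of $r$ and time in units of $r/u$. The contact radius and the velocity separation become $1$, and the infection rate becomes $b=\beta r/u$. We keep the letter $\delta>0$ for the rescaled healing rate. Let $g_{ij}(t)$ be the indicator that distinct agents $i,j$ are at distance less than $1$. With $A=[a_{ij}]$, $G=[g_{ij}]$ and $\gamma=e^{-r^2}$,
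$$\gamma G(t)\le A(t)\le G(t).$$

The mean field model is
$$\dot p_i=(1-p_i)\,b\sum_ja_{ij}(t)p_j-\delta p_i,\qquad p(0)\in[0,1]^n.\tag{1}$$
In the exact chain $X(t)\in\{0,1\}^n$, an infected agent heals at rate $\delta$, and a healthy agent $i$ is infected at rate $b\sum_ja_{ij}(t)X_j$.

**Definition 1.** Taking suprema over all configurations of $n\ge2$ agents in $\mathbb R^d$ and all nonzero initial states, define

- $M_d(n)$, the supremum of $e^{\delta t}\|p(t)\|/\|p(0)\|$ over $t\ge0$;
- $T_d(n)$, the supremum of the times at which $\max_ip_i(t)\ge1/2$;
- $T^{\rm ex}_d(n)$, the supremum of the mean extinction time of $X$.

A configuration on the line is also planar, so each quantity is nondecreasing in $d$.

**Lemma 1.** *For any bounded measurable weights $A\geq0$, any bounded measurable $F\ge bA$, and $t\ge s$,*
$$p(t)\le e^{-\delta(t-s)}\Phi_F(t,s)p(s),$$
*and the same holds for $E[X(t)]$. Conversely, $M_d(n)\ge\|\Phi_{bA}(t,0)x\|/\|x\|$ for every configuration, $t\geq 0$ and nonzero $x\ge0$.*

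*Proof.* Dropping the factor $1-p_i$, or $1-X_i$, shows that both vectors satisfy $\dot y\le(F-\delta I)y$. The comparison principle for cooperative systems gives the first claim. For the second, take $p(0)=\varepsilon x$ and let $\varepsilon\to0$. ∎

Say that $i$ and $j$ *meet* if $g_{ij}\not\equiv0$, and let $t_{ij}$ be their time of closest approach. Writing $v_{ij}=v_i-v_j$,
$$g_{ij}(t)=0\ \text{ for }|t-t_{ij}|\ge1/\|v_{ij}\|,\qquad\int g_{ij}\le2/\|v_{ij}\|.\tag{2}$$
A disc of radius $R\ge1$ contains at most $9R^2$ velocities. Hence the $k$th nearest velocity to $v_i$ is at distance at least $\sqrt k/3$ from it. Summing (2) gives
$$\sum_j\int g_{ij}\le12\sqrt n,\qquad\sum_{j:\,\|v_{ij}\|<K}\int g_{ij}\le36K\quad(K\ge1).\tag{3}$$

## III. Stability Analysis of the Constant Drift Model

### A. Deterministic Case

The first lemma charges weak encounters by the square of their strength.

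**Lemma 2.** *Let $F=F_0+F_1+F_2$ be a sum of nonnegative, bounded, compactly supported matrix functions.*

*(a) If $\theta=\|\int_s^tF\|<1$, then $\|\Phi_F(t,s)\|\le1/(1-\theta)$.*

*(b) If $\|\int F_0\|\le1/6$, there is a finite set $Z\subset\mathbb R$ such that, for all $s\le t$,*
$$\|\Phi_F(t,s)\|\le2^{1+|Z\cap(s,t)|},\qquad|Z|\le36\Big\|\int F_1\Big\|_F^2+6\int\|F_2\|.$$

*Proof.* The $k$th term of the Peano–Baker series is entrywise at most $(\int_s^tF)^k$. Since the norm is monotone on nonnegative matrices, (a) follows.

For (b), move from left to right, and place a point of $Z$ whenever the integral of $F$ since the previous point reaches norm $1/2$. Part (a) gives the bound on $\Phi_F$. On each completed interval $J$, either $\|\int_JF_1\|_F\ge1/6$ or $\int_J\|F_2\|\ge1/6$. By nonnegativity, $\sum_J\|\int_JF_1\|_F^2\le\|\int F_1\|_F^2$. This gives the bound on $|Z|$. ∎

In the plane, applying (b) with $F_1=bG$ gives only $\log M_2(n)=O(1+b^2n\log n)$, because every dyadic range of relative speeds contributes equally. The next lemma shows that fast encounters are in fact either rare or crowded together in time.

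For $K\ge1$, let $\Gamma_K$ be the graph of meeting pairs with $K\le\|v_{ij}\|<2K$. Assign the edge $ij$ to the *slot* $\lfloor Kt_{ij}\rfloor$. Let $\deg(j,s)$ be the number of edges at $j$ in slot $s$.

**Lemma 3.** *For a planar configuration and an integer $q\ge K$, put $D_j=\sum_s\min\{\deg(j,s),q\}$. Then*
$$\sum_jD_j\le CnK^2\,(q/K^2)^{1/10}.$$

*Proof.* Put $\alpha=(q/K^2)^{1/10}$, so that $1/K\le\alpha^{10}$. Since $D_j\le36K^2$, we may assume $\alpha^{-8}\ge16$. Put $w_i=v_i/K$ and $\sigma_{ij}=Kt_{ij}$. The points $w_i$ are $1/K$-separated, and every edge satisfies
$$1\le\|w_j-w_i\|<2,\qquad\|z_j-z_i+\sigma_{ij}(w_j-w_i)\|<1.\tag{4}$$

*Step 1: many nondegenerate triples.* Choose a set $S_j$ of $D_j$ neighbors of $j$, with at most $q$ in each slot. Call an ordered triple from $S_j$, relabeled $1,2,3$, *admissible for $j$* if

- (i) $|\sigma_{j1}-\sigma_{j2}|\ge\alpha^{-9}$;
- (ii) $w_2$ is at distance at least $\alpha$ from the line through $w_j,w_1$;
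- (iii) $w_3$ is at distance at least $\alpha$ from the line through $w_1,w_2$.

Given the first agent, (i) excludes at most $(2\alpha^{-9}+2)q\le4\alpha K^2$ choices of the second. Within a disc of radius $2$, at most $20\alpha K^2$ points $w_i$ lie within distance $\alpha$ of a given line, by comparison of areas. Thus, if $D_j\ge48\alpha K^2$, at least $D_j^3/4$ triples are admissible for $j$.

*Step 2: a quadratic form attached to a triple.* Fix a triple that is admissible for at least one agent. By (ii), $\|w_1-w_2\|\ge\alpha$, so (iii) gives
$$|(w_2-w_1)\wedge(w_3-w_1)|\ge\alpha^2.$$
There are therefore a unique matrix $U$ and vector $z_*$ with $z_a=Uw_a+z_*$ for $a=1,2,3$. Write $U=\nu I+U_0$ with $U_0$ traceless, and put
$$Q(x)=(Ux)\wedge x=(U_0x)\wedge x,\qquad\mu=\max_{\|x\|=1}|Q(x)|.$$
Multiplying a traceless $2\times2$ matrix by a quarter turn makes it symmetric, so $\mu=\|U_0\|$.

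Let $j$ be any agent for which the triple is admissible. Put $x_a=w_j-w_a$ and $y=z_j-Uw_j-z_*$. By (4),
$$\|y+Ux_a+\sigma_{ja}x_a\|<1,\qquad a=1,2,3.\tag{5}$$
Subtracting the cases $a=1,2$ gives
$$\|(\sigma_{j1}+\nu)x_1-(\sigma_{j2}+\nu)x_2\|\le2+4\mu.$$
By (ii), $|x_1\wedge x_2|\ge\alpha$. Wedging with $x_2$ and with $x_1$ therefore yields $\alpha|\sigma_{ja}+\nu|\le4+8\mu$ for $a=1,2$. Now (i) implies $\alpha^{-8}\le8+16\mu$, and so
$$\mu\ge\alpha^{-8}/32.\tag{6}$$

*Step 3: the velocity of $j$ lies near a conic.* Let $\lambda_a(w)$ be the barycentric coordinates for the triangle $w_1w_2w_3$. Then
$$|\lambda_a(w_j)|\le4\alpha^{-2},\qquad\|\nabla\lambda_a\|\le4\alpha^{-2},\qquad\sum_a\lambda_a(w_j)x_a=0.$$
Wedging the vector in (5) with $x_a$ gives $|y\wedge x_a+Q(x_a)|\le2$. Summing with weights $\lambda_a(w_j)$ eliminates $y$:
$$|P(w_j)|\le24\alpha^{-2},\qquad P(w):=\sum_a\lambda_a(w)Q(w-w_a).$$
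The polynomial $P$ depends only on the triple. Taking $w_1$ as the origin and expanding,
$$P(w)=\sum_a\lambda_a(w)Q(w_a)-Q(w).$$
Thus $P$ has quadratic part $-Q$. Since $\|w_a\|\le4$, we have $\|\nabla P\|\le C\mu\alpha^{-2}$ on the disc $\|w\|\le3$.

The open disc of radius $1/(2K)$ about $w_j$ consequently lies in
$$\Omega=\{w:\|w\|\le3,\ |P(w)|\le\eta\},\qquad\eta=C\alpha^{-2}(1+\mu/K).$$
Slice $\Omega$ in a direction in which $|Q|=\mu$. On each slice, $P$ is a quadratic with leading coefficient $\pm\mu$, so the slice has length at most $4\sqrt{\eta/\mu}$. By (6) and $1/K\le\alpha^{10}$, we have $\eta/\mu\le C\alpha^6$. Hence $\Omega$ has area at most $C\alpha^3$. The small discs are disjoint, so the triple is admissible for at most $C\alpha^3K^2$ agents.

*Step 4: double counting.* The velocities in an admissible triple are within $4K$ of each other, so there are at most $CnK^4$ such triples. Steps 1 and 3 give
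$$\sum_{j:\,D_j\ge48\alpha K^2}D_j^3\le Cn\alpha^3K^6.$$
Hölder's inequality gives $\sum_jD_j\le Cn\alpha K^2$. ∎

**Lemma 4.** *For a planar configuration and $K_*\ge1$, let $G^{\rm f}$ be the part of $G$ formed by the pairs with $\|v_{ij}\|\ge K_*$. Put $\bar b=\min\{b,1\}$. Then $bG^{\rm f}=F_1+F_2$, where $F_1,F_2\ge0$ and*
$$\Big\|\int F_1\Big\|_F^2+\int\|F_2\|\le Cnb^2(\bar bK_*)^{-1/10}.$$

*Proof.* For each $K\in\{K_*,2K_*,4K_*,\dots\}$, take $q=\lceil K/\bar b\rceil$. Call an edge of $\Gamma_K$ in slot $s$ *light* if one of its ends $j$ has $\deg(j,s)\le q$, and *heavy* otherwise. Put the light edges in $F_1$ and the heavy edges in $F_2$.

There are at most $\sum_jD_j$ light edges. By (2), they contribute at most $8b^2K^{-2}\sum_jD_j$ to the squared Frobenius norm.

Let $h_s$ be the number of agents with $\deg(j,s)>q$. Then $\sum_sh_s\le q^{-1}\sum_jD_j$. The heavy edges of slot $s$ involve at most $h_s$ agents, so their adjacency matrix has norm at most $h_s$. By (2), they are active only within an interval of length $3/K$. The heavy edges therefore contribute at most
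$$\frac{3b}{Kq}\sum_jD_j\le3b^2K^{-2}\sum_jD_j$$
to $\int\|F_2\|$.

Lemma 3 gives $K^{-2}\sum_jD_j\le Cn(\bar bK)^{-1/10}$. Summing the geometric series over $K$ completes the proof. ∎

**Theorem 1.** *For $d\le2$, $n\ge2$ and all $b,\delta>0$,*
$$\log M_d(n)\le C(b\sqrt n+nb^2),\qquad\delta T_d(n)\le\log M_d(n)+\log(2\sqrt n).$$
*If $b\le1/48$, then also $\log M_1(n)\le1+ne^{-1/(48b)}$.*

*Proof.* By Lemma 1 it suffices to bound $\Phi_{bG}$. Take $K_*=\max\{1,1/(216b)\}$ and $F_0=b(G-G^{\rm f})$. If $K_*=1$, then $F_0=0$. Otherwise, by (3), the symmetric matrix $\int F_0$ has row sums at most $1/6$. Since $\bar bK_*\ge1/216$, Lemmas 2 and 4 give $\log M_d(n)\le C(1+nb^2)$. This proves the first bound when $24b\sqrt n\ge1$. In the remaining case, (3) and Lemma 2(a) give $\log M_d(n)\le24b\sqrt n$.

The second bound follows from $\max_ip_i(t)\le\sqrt n\,M_d(n)e^{-\delta t}$.

On the line, take instead $K_*=e^{1/(48b)}$. The row sums of $\int F_0$ are at most $4b(1+\log K_*)\le1/6$. With $F_1=bG^{\rm f}$ and $F_2=0$,
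$$\Big\|\int F_1\Big\|_F^2\le8nb^2\sum_{k\ge0}(K_*+k)^{-2}\le16nb^2/K_*.$$
Apply Lemma 2(b), noting that $36\cdot16b^2\le1$. ∎

### B. Stochastic Model

We use the graphical representation of the chain [14]. Each agent carries Poisson healing marks of rate $\delta$, and arrows from $j$ to $i$ occur independently at rate $ba_{ij}(t)$. An *infection path* runs forward in time, may follow arrows, and crosses no healing mark. An agent is infected exactly when such a path reaches it from an initially infected agent.

**Theorem 2.** *Fix $b,\delta>0$ and $d\le2$. For all sufficiently large $n$, every configuration and every initial state,*
$$\Pr\big[X\big(n/(\log n)^{1/12}\big)\ne0\big]\le e^{-\sqrt n}.$$
*Consequently $T_d^{\rm ex}(n)\le2n/(\log n)^{1/12}$.*

*Proof.* Constants here may depend on $b$ and $\delta$. By monotonicity we may take $A=G$. Put $\Lambda=(\log n)^{1/12}$, $T=n/\Lambda$ and $K_*=C_1\Lambda^{10}$. Call an arrow *fast* if $\|v_{ij}\|\ge K_*$ and *slow* otherwise. A *fast path* is an infection path that uses no slow arrow.

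Apply Lemmas 2 and 4 to $bG^{\rm f}$. If $C_1$ is large, the resulting set satisfies $|Z|\le\delta T/96$. Lemma 1, applied to the chain with only fast arrows, gives
$$\Pr[\text{a fast path joins }(j,s)\text{ to }(i,t)]\le e^{-\delta(t-s)}\,2^{1+|Z\cap(s,t)|}.\tag{7}$$

Let $\omega$ be the intensity measure of the times of slow arrows. By (3), its total mass is at most $36bnK_*$. Put $m=1728\,bK_*\Lambda$, and let $\rho$ be $\omega/m$ plus a point mass $2/\delta$ at each point of $Z$. Then $\rho(\mathbb R)\le T/24$.

Call $t$ *calm* if $\rho([t-h,t+h])\le h$ for every $h>0$. By the weak-type maximal inequality, with Vitali constant $3$, the other times have measure at most $6\rho(\mathbb R)\le T/4$. Put
$$H=(2/\delta)\log(4n),\qquad R=(4/\delta)\log m.$$
For large $n$ we have $R<H<T/4$. The calm times in $[T/4,3T/4]$ have measure at least $T/4$. We can therefore choose at least $T/(16H)$ of them whose windows $[t-H,t+H]$ are disjoint.

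Fix one such $t$. The *starts* are the points $(j,t-H)$ and the heads of the slow arrows in $(t-H,t-R)$. The *ends* are the points $(j,t+H)$ and the tails of the slow arrows in $(t+R,t+H)$. If there is no slow arrow in $[t-R,t+R]$, then any infection path across the window contains a fast path from a start to an end.

Since $t$ is calm, $|Z\cap(t-h_1,t+h_2)|\le\delta(h_1+h_2)/2$. By (7), a start at time $t-h_1$ and an end at time $t+h_2$ are joined by a fast path with probability at most $2e^{-\delta h_1/2}e^{-\delta h_2/2}$. Calmness also gives $\omega([t-h,t+h])\le mh$, so for large $n$
$$E\sum_{\rm starts}e^{-\delta h_1/2}\le ne^{-\delta H/2}+\int_R^\infty\frac\delta2e^{-\delta h/2}mh\,dh=\frac14+\frac{R+2/\delta}{m}\le\frac12.$$
The same holds for the ends. The starts, the ends, and the system of fast arrows and healing marks are independent. Hence the expected number of joined pairs is at most $1/2$, and with probability at least $1/2$ there are none.

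Independently of this, with probability at least $e^{-mR}$ there is no slow arrow in $[t-R,t+R]$. Since $mR=O(\Lambda^{11}\log\Lambda)=o(\log n)$, the probability that no infection path crosses the window is at least $n^{-1/4}$ for large $n$.

The windows are independent, and there are at least $n^{3/4}$ of them. Survival to time $T$ thus has probability at most $e^{-\sqrt n}$. A time shift of a configuration is again a configuration, so the Markov property at multiples of $T$ bounds the mean extinction time by $2T$. ∎

**Remark 1.** The upper bounds use only $0\le A\le G$. By comparison, they also hold for directed weights and for heterogeneous rates $b_i\le b$, $\delta_i\ge\delta$.

## IV. Examples and Extensions

### A. Agents on a Line

If $b$ is small, no single encounter passes on much infection. The following example adds up encounters over many scales of relative speed. Its trajectories are tangents to a parabola.

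**Theorem 3.** *Let $b,\delta>0$, $L=\lceil e^{2/(\gamma b)}\rceil$ and $K_0=\lceil8\delta L\rceil$. For $n>LK_0$,*
$$T_1(n)\ge\frac{2(n-1)}{K_0^2},$$
*and only $LK_0$ agents need be infected initially. For $n>L$,*
$$M_1(n)\ge4^{\lfloor(n-1)/L\rfloor}/\sqrt L.$$

*Proof.* For an integer $K\ge1$, put $\tau=2/K^2$ and
$$z_j(t)=jt-\tau j^2/2,\qquad t_j=\tau j,\qquad0\le j<n.$$
If $l=j-k$, then $z_j(t)-z_l(t)=k\,(t-(t_j+t_l)/2)$. The two agents are thus in contact on an interval of length $2/k$ centered at the midpoint of $[t_l,t_j]$. This interval lies inside $[t_l,t_j]$ when $k\ge K$. Hence, for $j\ge LK$,
$$\sum_{k=K}^{LK}b\int_{t_{j-k}}^{t_j}a_{j,j-k}(t)\,dt\ge2\gamma b\log L\ge4.\tag{8}$$

For the bound on $M_1$, take $K=1$ and solve $\dot x=bAx$ with $x_j(0)=1$ for $j<L$ and $x_j(0)=0$ otherwise. Every coordinate is nondecreasing. By (8) and induction, $x_j(t_j)\ge4^{\lfloor j/L\rfloor}$. Now apply Lemma 1.

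For the bound on $T_1$, take $K=K_0$ and $\Delta=\tau LK$. Then $e^{-\delta\Delta}\ge e^{-1/4}\ge3/4$. Set $p_j(0)=1$ for $j<LK$ and $p_j(0)=0$ otherwise. We claim that $p_j(t_j)\ge1/2$ for every $j$. For $j<LK$ this follows from $\dot p_j\ge-\delta p_j$.

Let $j\ge LK$, and assume the claim for smaller indices. Each agent $l=j-k$ in (8) has $p_l\ge3/8$ throughout $[t_l,t_j]$. Put $s=t_j-\Delta$ and $f=b\sum_la_{jl}p_l$. By (8), $\int_s^{t_j}f\ge3/2$. The function
$$y(t)=e^{-\delta(t-s)}\Big(1-e^{-\int_s^tf}\Big)$$
satisfies $y(s)=0$ and $\dot y\le(1-y)f-\delta y$. Therefore
$$p_j(t_j)\ge y(t_j)\ge\tfrac34(1-e^{-3/2})>\tfrac12.$$
Taking $j=n-1$ completes the proof. ∎

### B. Agents in the Plane

In the plane, whole groups can pass the infection along. Fix an integer $K\ge32/(\gamma b)$, and put $\tau=1/(4K)$ and $N=\lfloor n/K^2\rfloor$. For $0\le\ell<N$, *block $\ell$* consists of $K^2$ agents with velocities
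$$(\ell K+h_1,\ h_2),\qquad h_1,h_2\in\{0,\dots,K-1\}.$$
Let $\xi$ be the continuous path with $\xi(0)=0$ and velocity $(\ell K,0)$ on $J_\ell=[\ell\tau,(\ell+1)\tau]$. All agents of block $\ell$ pass through $\xi(\ell\tau)$ at time $\ell\tau$. Any remaining agents receive velocities $(-1,0),(-2,0),\dots$ and arbitrary positions.

During $J_\ell$, block $\ell$ is within $\sqrt2K\tau$ of $\xi(t)$, and block $\ell+1$ is within $\sqrt5K\tau$ of it. These radii sum to less than $1$. Hence, for $i$ in block $\ell+1$ and $j$ in block $\ell$,
$$b\int_{J_\ell}a_{ij}\ge\gamma b\tau\ge8/K^2.\tag{9}$$

**Theorem 4.** *For $0<b\le1$ and $n\ge2$,*
$$\log M_2(n)\ge c\,(\gamma b\sqrt n+n\gamma^2b^2).$$

*Proof.* First start all agents at the origin, with distinct velocities in $\{0,\dots,\lceil\sqrt n\rceil-1\}^2$. All pairs are in contact until time $1/(2\sqrt n)$. Lemma 1, applied to the all-ones vector, gives
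$$\log M_2(n)\ge\frac{\gamma b(n-1)}{2\sqrt n}\ge\frac{\gamma b\sqrt n}4.$$

Now take $K=\lceil32/(\gamma b)\rceil\le33/(\gamma b)$. If $n<2K^2$, then $\gamma b\sqrt n\le47$, and the first bound suffices. Otherwise $N-1\ge n/(3K^2)$. Solve $\dot x=bAx$ in the block configuration, starting from the indicator of block $0$. By (9) and induction, every coordinate of block $\ell$ is at least $8^\ell$ at time $\ell\tau$. Thus $\log M_2(n)\ge(N-1)\log8\ge cn\gamma^2b^2$. Averaging the two bounds proves the theorem. ∎

**Theorem 5.** *Fix $b,\delta,\gamma$. For all sufficiently large $n$, there are a planar configuration and an initial state for which the exact chain survives until time $cn/(\log n)^{3/2}$ with probability at least $1-2/n$.*

*Proof.* Use the block configuration with $K=\lceil4\sqrt{\log n}\rceil$, and infect block $0$. For large $n$, (9) holds and $e^{-\delta\tau}\ge0.9$.

Suppose at least half of block $\ell$ is infected at time $\ell\tau$. By Hoeffding's inequality, except with probability $e^{-K^2/8}$, at least $K^2/4$ of these agents have no healing mark in $J_\ell$.

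Condition on this set of agents. Each agent of block $\ell+1$ receives an arrow from the set during $J_\ell$, and has no healing mark there, with probability at least $0.9(1-e^{-2})>3/4$, by (9). These events are independent. By Hoeffding's inequality again, except with probability $e^{-K^2/8}$, at least half of block $\ell+1$ is infected at time $(\ell+1)\tau$.

Each step thus fails with probability at most $2n^{-2}$, and there are fewer than $n$ steps. If all of them succeed, the infection is alive at time $(N-1)\tau\ge n/(12K^3)$. ∎

### C. Comparison of the Bounds

Theorems 1–5 combine as follows.

**Corollary 1.** *Fix $r$, and hence $\gamma$.*

1. *For fixed $b,\delta>0$ and $d\in\{1,2\}$, both $T_d(n)$ and $\log M_d(n)$ are $\Theta(n)$ as $n\to\infty$.*
2. *Uniformly in $n\ge2$, $0<b\le1$ and $\delta>0$, $\ \log M_2(n)\asymp b\sqrt n+nb^2$.*
3. *For $b\le1/48$, every limit point of $n^{-1}\log M_1(n)$ lies in $[e^{-3/(\gamma b)},e^{-1/(48b)}]$.*
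4. *For fixed $b,\delta>0$ and large $n$, $\ cn/(\log n)^{3/2}\le T_2^{\rm ex}(n)\le2n/(\log n)^{1/12}$.*

**Remark 2.** Accepting a slower decay rate does not remove the exponential constant. Suppose $\|p(t)\|\le M'e^{-\lambda t}\|p(0)\|$ holds for all configurations of $n$ agents, with a fixed $\lambda>0$. The example in Theorem 3 then forces $\log M'=\Omega(n)$.

**Remark 3.** The Lyapunov function in [1, Theorem 1] bounds the logarithm of the amplification by $b\int\lambda_1(A(t))\,dt$, where $\lambda_1$ is the largest eigenvalue. This estimate cannot give the order $n$. On the line, take $v_j=j$ and generic decreasing initial positions, scaled so that all contact intervals are disjoint and lie in $t>0$. Then
$$\int\lambda_1(A(t))\,dt\ge\sum_{i<j}\frac{2\gamma}{j-i}\asymp n\log n.$$

## V. Conclusion

On the line and in the plane, with separated velocities and fixed parameters, the eventual stability observed in [1] can be made uniform over initial positions. The price is a constant $e^{\Theta(n)}$ and an outbreak of duration $\Theta(n)$, and explicit examples show that neither order can be improved. In the planar worst case, the exact chain dies out sooner by a polylogarithmic factor.

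Three questions remain open: the power of the logarithm for the exact chain, the sharp dependence on $b$ when $b$ is large, and the case $d\ge3$. In that case Theorem 3 still gives $\log M_d(n)=\Omega(n)$, while Lemma 2 with $F_1=bG$ gives $O(n^{2-2/d})$ for fixed parameters.
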